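\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\x}{\bm{x}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{The cost of linear dimensionality reduction in an arbitrary norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many oblivious linear measurements are needed to estimate a norm on $\R^n$ within a factor $D$? For $1\le D\le n^{1/3}$ we show that the answer for the worst norm is $n/D$, up to powers of $\log n$. The main step is the lower bound, which holds for arbitrary decoders. It shows that the rate $n/D^2$, familiar from $\ell_1$ embeddings and from symmetric norms, fails in general. The same construction gives norms for which $n^{1/4}$ measurements cannot improve on the distortion $\sqrt n$ of John's theorem by more than logarithmic factors. If the estimate must itself be a norm of the $m$ measurements, this barrier extends to $m=\sqrt n$. That threshold is sharp up to logarithms, because every norm has such an embedding with distortion $\mathcal O(n^{3/4}\sqrt{\log (n)/m})$. For arbitrary decoders and $n^{1/4}\ll m\ll n^{2/3}$, our upper and lower bounds do not match.
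\end{abstract}

\section{Introduction}

By the Johnson--Lindenstrauss lemma \cite{JL}, a random linear map into $\mathcal O(\log K)$ dimensions preserves the Euclidean lengths of $K$ vectors up to a constant factor, and the map can be drawn before the vectors are seen. Together with John's theorem \cite{John}, this reduces the dimension of \emph{every} norm on $\R^n$, at the price of a distortion of order $\sqrt n$. At the other extreme, $n$ measurements incur no distortion. This paper is about what lies between.

A price must be paid outside Hilbert space. Johnson and Naor \cite{JN} showed that a space satisfying the linear Johnson--Lindenstrauss lemma is very close to Euclidean. In $\ell_1^n$ there are sets of $\mathcal O(n)$ points on which every linear map into an $m$-dimensional normed space has distortion $\Omega(\sqrt{n/m})$ \cite{CS,LMN}. Krahmer and Ward \cite{KW} matched this rate up to logarithms by embedding a norm that interpolates between $\ell_1$ and $\ell_2$. For a norm $\|\cdot\|$ on $\R^n$ and $b>0$, let
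\begin{equation}\label{Kfun}
\K(\x,b)=\min_{\vct u\in\R^n}\ \|\vct u\|+b\|\x-\vct u\|_2 .
\end{equation}
In view of Holmstedt's formula \cite{Holm}, their theorem has the following form.

\begin{prop}[From \cite{KW}]\label{kw}
Let $\|\cdot\|=\|\cdot\|_1$ and $s\in[n]$, and let $m\ge C(s\log K+\log n)$ be a multiple of $s$. There is a random matrix $\Psi\in\R^{m\times n}$ such that, for any fixed set of $K\ge2$ vectors, with probability at least $2/3$ every $\x$ in the set satisfies $c\,\K(\x,\sqrt s)\le\|\Psi\x\|_1\le C\,\K(\x,\sqrt s)$.
\end{prop}

Taking $s\approx n/D^2$ preserves the $\ell_1$ norm with distortion $\mathcal O(D)$ in roughly $n/D^2$ dimensions.

One may also estimate the norm by an arbitrary function of the measurements. Then $\ell_1$ becomes easy \cite{Indyk}, but the rate $n/D^2$ reappears. In the closely related streaming model, it is the space needed for $\ell_\infty$ \cite{BJKS}. B\l asiok, Braverman, Chestnut, Krauthgamer and Yang \cite{BBCKY} proved that for every symmetric norm the optimal space decreases like $D^{-2}$ and is at most $n/D^2$, up to logarithms. They proposed the study of such tradeoffs for other norms. Nearly sharp bounds are known for several matrix norms \cite{LW,LLWZ,Yang}. The general lower bound of Andoni, Krauthgamer and Razenshteyn \cite{AKR} decreases like $D^{-1}$, but by John's theorem it is never larger than $\mathcal O(\sqrt n/D)$. We know of no published lower bound, for any norm, that exceeds $n/D^2$ by more than logarithmic factors.

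\subsection{Contribution of this work}

We show that the rate for general norms is $n/D$ when $D\le n^{1/3}$.

A \emph{sketch} of dimension $m$ and distortion $D$ for a norm $\|\cdot\|$ on $\R^n$ is a random pair $(\Phi,F)$, consisting of a matrix $\Phi\in\R^{m\times n}$ and a decoder $F:\R^m\to\R$, such that
\[
\P\big(\|\x\|\le F(\Phi\x)\le D\|\x\|\big)\ge \tfrac23\qquad\text{for each }\x\in\R^n .
\]
The distribution of the pair may depend on the norm. The measurements are exact real numbers, and we assume nothing about $F$ beyond joint measurability. A sketch is an \emph{embedding} if $F$ is always a norm on $\R^m$, as it is in Proposition \ref{kw}.

\begin{theorem}\label{main}
Let $n\ge2$ and $m\in[n]$.
\begin{enumerate}[(a)]
\item There is a norm on $\R^n$ for which every sketch of dimension $m$ has distortion
\[
D\ \ge\ \frac{c}{\log^{5/2}n}\,\min\Big\{\frac nm,\ \frac{n^{3/5}}{m^{2/5}},\ \sqrt n\Big\}.
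\]
\item Every norm on $\R^n$ has a sketch of dimension $m$ with $D\le C\min\{\frac nm\log n,\ \sqrt n\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{embed}
Let $n\ge2$ and $m\in[n]$.
\begin{enumerate}[(a)]
\item There is a norm on $\R^n$ for which every embedding of dimension $m$ has distortion
\[
D\ \ge\ \frac{c}{\log^{5/2}n}\,\min\Big\{\frac nm,\ \sqrt n\Big\}.
\]
\item Every norm on $\R^n$ has an embedding of dimension $m$ with $D\le C\min\{n^{3/4}\sqrt{\log (n)/m},\ \sqrt n\}$.
\end{enumerate}
\end{theorem}

The main contribution is Theorem \ref{main}(a). Part (b) of that theorem is a short combination of classical tools, included to show that (a) is sharp. Up to powers of $\log n$, the two theorems settle three regimes.

\begin{enumerate}
\item For $m\ge n^{2/3}$, the best distortion available for all norms is the compression ratio $n/m$. In terms of dimension, if $1\le D\le c\,n^{1/3}/\log^{5/2}n$, then the least $m$ for which every norm has a sketch of distortion $D$ satisfies
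\[
\frac{c\,n}{D\log^{5/2}n}\ \le\ m\ \le\ \frac{C\,n\log n}{D}.
\]
With a larger power of the logarithm, this holds for all $D\le n^{1/3}$.

\item For $m\le n^{1/4}$, John's theorem is optimal. One measurement gives distortion $\mathcal O(\sqrt n)$ for every norm, and for some norms $n^{1/4}$ measurements do essentially no better.

\item For embeddings, John's theorem is optimal for all $m\le\sqrt n$. For $m\ge n^{1/2+\varepsilon}$ it can be improved by a power of $n$, for every norm.
\end{enumerate}

\begin{remark}
If $m\ge C\log K$, the proofs of both upper bounds apply to $K$ vectors at once, with an additional factor $\mathcal O(\sqrt{\log K})$ in the distortion. For the lower bounds it is essential that the decoder, like the matrix, is chosen without seeing the vectors; see Section \ref{sec:disc}.
\end{remark}

\subsection{Outline of the proofs}

A \emph{pattern} consists of $t$ disjoint blocks of $q\approx\log^2n$ coordinates, with a sign attached to each coordinate. Given a pattern, consider two random vectors supported on it. In the first, $\x_0$, the entries are Gaussian and the signed sum of every block is zero. In the second, $\x_1$, this constraint is relaxed in $k$ random blocks. We fix $n^3$ patterns. The norm is essentially a maximum, over patterns and over most choices of $k$ blocks, of the $\ell_1$ norm of the chosen block sums.

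The vector $\x_1$ has norm at least about $k$. The vector $\x_0$ is annihilated by its own pattern. It meets the $k$ chosen blocks of any other pattern in few coordinates, as long as $kt\lesssim n$. So the two norms differ by a factor of about $k\approx n/t$, ignoring logarithms.

Now fix a matrix with $m\lesssim t$ rows. For most patterns, no vector in its restricted row space is close to a combination of block sums. The measurements of $\x_0$ are then noisy in every direction. We show that relaxing one more random block changes their law by only $\mathcal O(m/t^{3/2})$ in total variation. Hence $\x_0$ and $\x_1$ cannot be told apart when $km\ll t^{3/2}$, and for $m\ge n^{2/3}$ this permits $t\approx m$. A count of sign patterns of polynomials shows that one family of $n^3$ patterns works against all real matrices.

Several of these ideas have precedents. The hidden blocks are a real analogue of the hidden hypermatchings of Verbin and Yu \cite{VY}. The second moment method for sparse Gaussian mixtures is due to Ingster, see \cite{IS}, and such methods were applied to linear sketches in \cite{ANPW,LW}. Random norms that defeat all linear maps at once go back to Gluskin \cite{Gluskin}.

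For Theorem \ref{main}(b), half of the measurements give a Euclidean approximation of $\x$ by norm minimization, and the other half estimate the residual. The second step uses the Gaussian estimator of Math\'e \cite{Mathe}, and the combination resembles debiasing in statistics \cite{ZZ}. For Theorem \ref{embed}(b), we follow \cite{KW} in embedding the functional \eqref{Kfun}, now for an arbitrary norm. The part of the norm that it misses is a maximum of relatively few linear forms, and is embedded separately.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $c,C$ for positive absolute constants that may differ between occurrences. Logarithms are natural. Vectors are bold, $\vct g$ is a standard Gaussian vector, and a Gaussian matrix has independent $N(0,1)$ entries. The dual of $\|\cdot\|$ is $\|\cdot\|_*$. For a seminorm $p$ we put $w(p)=\E\,p(\vct g)$, and we abbreviate $w=\E\|\vct g\|$ and $w_*=\E\|\vct g\|_*$. The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_{S_1}$, and $\preceq$ is the semidefinite order. The total variation distance between two laws, or between random vectors with these laws, is $\tv\in[0,1]$.

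\section{Proof ingredients}

\subsection{Concentration lemmas}

The lower bounds use two known inequalities. First, let $Z$ be the sum of a sample drawn without replacement from a list of numbers in $[0,1]$. Hoeffding's comparison with independent sampling \cite[Theorem 4]{Hoeff} gives $\E e^Z\le e^{(e-1)\E Z}$, so
\begin{equation}\label{sampling}
\P(Z>r)\le \exp(2\E Z-r).
\end{equation}
Second, let $M_i$ be fixed $d_1\times d_2$ matrices and let $\sigma_i$ be independent uniform signs. If $\|\sum M_iM_i^T\|_\op$ and $\|\sum M_i^TM_i\|_\op$ are at most $v$, then by \cite[Theorem 1.5]{Tropp},
\begin{equation}\label{series}
\P\Big(\big\|\textstyle\sum_i\sigma_iM_i\big\|_\op\ge r\Big)\le(d_1+d_2)\exp(-r^2/(2v)).
\end{equation}

The upper bounds use the following standard estimate, proved in the appendix.

\begin{lemma}\label{gauss}
Let $\delta\in(0,1)$, $m\ge16\log(4/\delta)$ and $\lambda=1+\sqrt{\pi\log(2/\delta)}$. Let $G\in\R^{m\times n}$ be Gaussian, and fix a seminorm $p$ on $\R^n$ and a vector $\vct v\neq0$. With probability at least $1-\delta$,
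\begin{equation}\label{split}
G^TG\vct v=\alpha\vct v+\vct\zeta,\qquad
\alpha=\frac{\|G\vct v\|_2^2}{\|\vct v\|_2^2}\in\Big[\frac m2,2m\Big],\qquad
\vct\zeta\perp\vct v,\qquad p(\vct\zeta)\le\lambda w(p)\|G\vct v\|_2 .
\end{equation}
On this event, the function $\widehat p(\vct y)=\frac2m\big(p(G^T\vct y)+\lambda w(p)\|\vct y\|_2\big)$ satisfies
\begin{equation}\label{phat}
p(\vct v)\le\widehat p(G\vct v)\le4p(\vct v)+\frac{6\lambda w(p)}{\sqrt m}\|\vct v\|_2 .
\end{equation}
\end{lemma}

Of course \eqref{phat} also holds for $\vct v=0$.

\subsection{Analytic ingredients}

We begin with the estimate behind the lower bounds. Let $t,q\ge2$, and divide the coordinates of $\R^{tq}$ into $t$ blocks of length $q$. Put
\[
\vct h=q^{-1/2}(1,\dots,1)^T\in\R^q,\qquad H=I_t\otimes\vct h\in\R^{tq\times t},\qquad
\Delta=\tfrac14\big(\vct h\vct h^T-\tfrac1qI_q\big).
\]
The matrix $\Delta$ has zero diagonal and off-diagonal entries $1/(4q)$, so $\|\Delta\|_F\le1/4$.

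For $T\subset[t]$, let $\Sigma_T$ be the block diagonal matrix whose $a$th block is $I_q-\vct h\vct h^T$ if $a\notin T$, and $I_q-\vct h\vct h^T+\Delta$ if $a\in T$. The latter block has eigenvalue $(1-1/q)/4$ on $\vct h$ and eigenvalue $1-1/(4q)$ on $\vct h^\perp$. Therefore
\begin{equation}\label{sigma}
\tfrac34(I-HH^T)\preceq\Sigma_T\preceq I .
\end{equation}
Under $N(0,\Sigma_T)$, the sum of the entries in block $a$ is zero for $a\notin T$. For $a\in T$ these sums are independent with law $N(0,(q-1)/4)$. Let $\vct z_j$ be the random vector obtained by choosing a uniform $j$-element set $T\subset[t]$ and then sampling from $N(0,\Sigma_T)$.

For a matrix $U=(U_1,\dots,U_t)\in\R^{m\times tq}$ with blocks $U_a\in\R^{m\times q}$, define
\[
B_a=U_a\Delta U_a^T,\qquad \beta(U)=\sum_{a=1}^t\|B_a\|_F^2+\Big\|\sum_{a=1}^tB_a\Big\|_F^2 .
\]

\begin{prop}\label{hybrid}
Suppose that $UU^T=I_m$ and $\|UH\|_\op\le1/2$. Then $U\Sigma_TU^T\preceq2\,U\Sigma_\emptyset U^T$ for every $T\subset[t]$, and
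\[
\tv(U\vct z_0,U\vct z_k)\le\frac{2k}{t}\sqrt{\beta(U)}\qquad\text{for all }k\le t/2 .
\]
\end{prop}

\begin{proof}
Let $S_T=U\Sigma_TU^T$ and $\gamma_T=N(0,S_T)$. By \eqref{sigma} and the hypotheses, $\frac12I\preceq S_T\preceq I$ for all $T$. This gives the first assertion.

For the second, we compare $U\vct z_j$ with $U\vct z_{j+1}$ for $j<k$. Fix $T$ with $|T|=j$. Put $W=S_T^{-1/2}U$, with blocks $W_a$, and
\[
E_a=W_a\Delta W_a^T=S_T^{-1/2}B_aS_T^{-1/2}.
\]
Then $\|W\|_\op^2\le2$ and $\|E_a\|_F\le1/2$. For $a\notin T$ we have $S_{T\cup\{a\}}=S_T+B_a$. Let $L_a$ be the density of $\gamma_{T\cup\{a\}}$ with respect to $\gamma_T$. A Gaussian integral, computed in the appendix, gives
\begin{equation}\label{det}
\int L_aL_{a'}\,d\gamma_T=\det(I-E_aE_{a'})^{-1/2}\qquad(a,a'\notin T).
\end{equation}

Write $M=E_aE_{a'}$ and $\eta=\|M\|_{S_1}\le1/4$. The logarithm of \eqref{det} is $y=\frac12\sum_{r\ge1}\tr(M^r)/r$. Since $|\tr(M^r)|\le\eta^r$, we have $|y|\le\eta$ and $y\le\frac12\tr M+\eta^2$. Using $e^y\le1+y+y^2$, we obtain
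\begin{equation}\label{pair}
\int(L_a-1)(L_{a'}-1)\,d\gamma_T\le\tfrac12\tr(E_aE_{a'})+2\|E_aE_{a'}\|_{S_1}^2 .
\end{equation}
The last term can be summed over $a'$ without losing a factor of $t$:
\[
\sum_{a'}\|E_aE_{a'}\|_{S_1}^2\le\sum_{a'}\|E_aW_{a'}\|_F^2\,\|\Delta W_{a'}^T\|_F^2\le\tfrac18\|E_aW\|_F^2\le\tfrac14\|E_a\|_F^2 .
\]
Sum \eqref{pair} over $a,a'\notin T$ and use $\|S_T^{-1}\|_\op\le2$. This yields
\begin{align}
\int\Big(\sum_{a\notin T}(L_a-1)\Big)^2d\gamma_T
&\le\frac12\Big\|\sum_{a\notin T}E_a\Big\|_F^2+\frac12\sum_{a\notin T}\|E_a\|_F^2\nonumber\\
&\le2\Big\|\sum_{a\notin T}B_a\Big\|_F^2+2\sum_{a=1}^t\|B_a\|_F^2 .\label{second}
\end{align}

Now let $T$ be uniform among the $j$-element sets. For distinct $a,a'$, put $\pi_1=\P(a\notin T)$ and $\pi_2=\P(a,a'\notin T)$. Then
\[
\E_T\Big\|\sum_{a\notin T}B_a\Big\|_F^2=(\pi_1-\pi_2)\sum_{a=1}^t\|B_a\|_F^2+\pi_2\Big\|\sum_{a=1}^tB_a\Big\|_F^2\le\beta(U).
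\]
So the average of \eqref{second} is at most $4\beta(U)$. Adding a uniform element of $[t]\setminus T$ to $T$ produces a uniform $(j+1)$-element set. By the triangle and Cauchy--Schwarz inequalities,
\[
\tv(U\vct z_j,U\vct z_{j+1})\le\frac1{2(t-j)}\,\E_T\int\Big|\sum_{a\notin T}(L_a-1)\Big|\,d\gamma_T\le\frac{\sqrt{\beta(U)}}{t-j}\le\frac{2\sqrt{\beta(U)}}t .
\]
Summing over $j<k$ completes the proof.
\end{proof}

The next proposition is needed only for Theorem \ref{embed}(b). It is an analogue of Proposition \ref{kw} for an arbitrary norm, with a target norm that depends on the matrix.

\begin{prop}\label{kembed}
Let $\delta,m,\lambda,G$ be as in Lemma \ref{gauss}. Given a norm on $\R^n$ and $b>0$, put $\theta=\lambda bw_*/\sqrt m$, and define a norm on $\R^m$ by
\[
\|\vct y\|_G=\min_{\vct u\in\R^n}\ \|\vct u\|+\frac b{\sqrt m}\|\vct y-G\vct u\|_2 .
\]
For each fixed $\x$, with probability at least $1-2\delta$,
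\[
\frac{\K(\x,b)}{3(1+\theta)}\le\|G\x\|_G\le\sqrt2\,\K(\x,b).
\]
\end{prop}

\begin{proof}
Let $\vct u$ attain the minimum in \eqref{Kfun}. With probability at least $1-\delta$ we have $\|G(\x-\vct u)\|_2\le\sqrt{2m}\|\x-\vct u\|_2$, which gives the upper bound.

For the lower bound, assume $\x\ne0$ and put $r=\K(\x,b)/(3(1+\theta))$. Let $\vct u_0$ be the Euclidean projection of $\x$ onto the ball $\{\|\vct u\|\le r\}$, and let $\vct v=\x-\vct u_0$. Then
\[
b\|\vct v\|_2\ge\K(\x,b)-r=(2+3\theta)r,
\]
and $\langle\vct v,\x-\vct u\rangle\ge\|\vct v\|_2^2$ for every $\vct u$ in the ball. Apply \eqref{split} with $p=\|\cdot\|_*$. Since $\vct\zeta\perp\vct v$, every such $\vct u$ satisfies
\[
\langle G\vct v,G(\x-\vct u)\rangle=\alpha\langle\vct v,\x-\vct u\rangle+\langle\vct\zeta,\vct u_0-\vct u\rangle\ge\|G\vct v\|_2^2-2r\lambda w_*\|G\vct v\|_2 .
\]
Hence $\|G(\x-\vct u)\|_2\ge\|G\vct v\|_2-2r\lambda w_*$, and
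\[
\frac b{\sqrt m}\|G(\x-\vct u)\|_2\ge\frac{(2+3\theta)r}{\sqrt2}-2\theta r\ge r .
\]
Every $\vct u$ outside the ball has $\|\vct u\|>r$. Therefore $\|G\x\|_G\ge r$.
\end{proof}

\subsection{Combinatorial ingredients}

In this subsection $n$ exceeds a large absolute constant, and the positive integers $m,t,k$ satisfy
\begin{equation}\label{params}
m\le t\ell,\qquad tq\le n,\qquad k\le t/2,\qquad ktq^2\le n\ell,\qquad\text{where }\ell=\lceil\log n\rceil,\ \ q=64\ell^2 .
\end{equation}
Formally, a \emph{pattern} is a matrix $J\in\R^{n\times tq}$ whose columns are distinct standard basis vectors, each multiplied by a sign. The columns are indexed by $(a,j)\in[t]\times[q]$, and $J^TJ=I$. Let $R_T(J)\subset[n]$ be the set of coordinates used by the blocks $a\in T$, and let $R(J)=R_{[t]}(J)$.

Call $\Phi\in\R^{m\times n}$ \emph{generic} if all its $m\times m$ minors are nonzero. Then $\Phi J$ has rank $m$, and
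\begin{equation}\label{whiten}
U=(\Phi JJ^T\Phi^T)^{-1/2}\,\Phi J
\end{equation}
has orthonormal rows. We say that $J$ is \emph{good for $\Phi$} if $\|UH\|_\op\le1/2$ and $\beta(U)\le m^2/t$.

\begin{lemma}\label{good}
For each generic $\Phi$, a uniformly random pattern is good for $\Phi$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Condition on $R(J)$, which determines $JJ^T$. The columns of $U$ are then $\sigma_{a,j}\vct u_{a,j}$, where the $\vct u_{a,j}$ are a uniformly random ordering of a fixed list of vectors and the $\sigma_{a,j}$ are independent uniform signs. The numbers $\omega_{a,j}=\|\vct u_{a,j}\|_2^2$ lie in $[0,1]$ and sum to $m$.

For each $a$, the sum $\sum_j\omega_{a,j}$ has mean $m/t\le\ell$. By \eqref{sampling}, all $t$ of these sums are at most $4\ell$, except with probability $1/n$. Fix such an ordering, and write
\[
UH=\sum_{a,j}\sigma_{a,j}M_{a,j},\qquad M_{a,j}=q^{-1/2}\vct u_{a,j}\vct e_a^T .
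\]
Here $\sum M_{a,j}M_{a,j}^T=I/q$, while $\sum M_{a,j}^TM_{a,j}$ is diagonal with entries at most $4\ell/q=1/(16\ell)$. By \eqref{series}, $\|UH\|_\op>1/2$ has probability at most $(m+t)e^{-2\ell}\le2/n$.

To estimate $\beta(U)$, let the ordering be random again. Because $\Delta$ has zero diagonal,
\[
B_a=\frac1{4q}\sum_{i<j}\sigma_{a,i}\sigma_{a,j}\big(\vct u_{a,i}\vct u_{a,j}^T+\vct u_{a,j}\vct u_{a,i}^T\big).
\]
The products $\sigma_{a,i}\sigma_{a,j}$, over all $a$ and $i<j$, are orthonormal. Two draws without replacement are nonpositively correlated, so $\E\,\omega_{a,i}\omega_{a,j}\le(m/(tq))^2$. Each of the two terms of $\beta(U)$ therefore has expectation at most
\[
\frac1{16q^2}\cdot t\binom q2\cdot4\Big(\frac m{tq}\Big)^2\le\frac{m^2}{8tq^2}.
\]
By Markov's inequality, $\P(\beta(U)>m^2/t)\le1/(4q^2)$. The total failure probability is at most $3/n+1/(4q^2)\le0.01$.
\end{proof}

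The norm can accommodate only a small family of patterns, since their supports must have small overlaps. So we need a version of Lemma \ref{good} in which one small family serves every $\Phi$. Given patterns $J_1,\dots,J_N$, call a pair $(\kappa,T)$, with $\kappa\in[N]$ and $T$ a $k$-element subset of $[t]$, \emph{admissible} if
\[
|R_T(J_\kappa)\cap R(J_{\kappa'})|\le6\ell\qquad\text{for all }\kappa'\ne\kappa .
\]

\begin{prop}\label{family}
Assume \eqref{params}, and let $N=n^3$. There are patterns $J_1,\dots,J_N$ with the following properties.
\begin{enumerate}[(i)]
\item At least $99\%$ of the pairs $(\kappa,T)$ are admissible.
\item For every $\Phi\in\R^{m\times n}$, at least $98\%$ of the indices $\kappa$ satisfy both
\begin{align}
\tv(\Phi J_\kappa\vct z_0,\ \Phi J_\kappa\vct z_k)&\le2km/t^{3/2},\label{close}\\
\Phi J_\kappa\Sigma_TJ_\kappa^T\Phi^T&\preceq2\,\Phi J_\kappa\Sigma_\emptyset J_\kappa^T\Phi^T\qquad\text{for all }T\subset[t].\label{dominate}
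\end{align}
\end{enumerate}
\end{prop}

\begin{proof}
Draw the patterns independently and uniformly. For fixed $T$ and $\kappa\ne\kappa'$, the overlap $|R_T(J_\kappa)\cap R(J_{\kappa'})|$ is hypergeometric with mean $ktq^2/n\le\ell$. By \eqref{sampling}, it exceeds $6\ell$ with probability at most $n^{-4}$. A given pair is thus inadmissible with probability at most $1/n$, and (i) fails with probability at most $100/n$.

For (ii) we use two classical facts.
\begin{itemize}
\item If $P\ge r\ge2$, then $P$ real polynomials of degree at most $d$ in $r$ variables take at most $(50dP/r)^r$ sign vectors in $\{-1,0,1\}^P$. This is Warren's bound, in the form of \cite[Theorem 6.2.1]{Mat}.
\item Suppose that a class of events has at most $s$ distinct traces on any $N$ points. Then the frequencies of all these events in $N$ independent samples are within $\varepsilon$ of their probabilities, except with probability $8s\exp(-N\varepsilon^2/32)$. This is the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}.
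\end{itemize}
Our events are the sets $\{J:J\text{ is good for }\Phi\}$, for generic $\Phi$. Fix $J$, and put
\[
\rho=\det(\Phi JJ^T\Phi^T)>0,\qquad Q=U^TU=J^T\Phi^T(\Phi JJ^T\Phi^T)^{-1}\Phi J .
\]
Both $\rho$ and the entries of $\rho Q$ are polynomials of degree at most $2m$ in the $mn$ entries of $\Phi$.

The condition $\|UH\|_\op\le1/2$ says that the symmetric matrix $\rho I_t-4H^T(\rho Q)H$ is positive semidefinite. Equivalently, the $t$ elementary symmetric functions of its eigenvalues are nonnegative. These are sums of principal minors, and so are polynomials in $\Phi$ of degree at most $2mt$. Next, if $Q_{aa'}$ are the $q\times q$ blocks of $Q$, then $\tr(B_aB_{a'})=\tr(\Delta Q_{aa'}\Delta Q_{a'a})$. Hence $\rho^2(m^2/t-\beta(U))$ is a polynomial of degree at most $4m$.

It follows that, among any $N$ patterns, the good ones are determined by the signs of $N(t+1)$ polynomials of degree at most $4n^2$ in $mn\le n^2$ variables. The number of traces is therefore at most $\exp(Cn^2\log n)$. Apply the Vapnik--Chervonenkis inequality with $\varepsilon=0.01$, together with Lemma \ref{good}. Except with probability $8\exp(Cn^2\log n-cn^3)$, every generic $\Phi$ has at least $0.98N$ good patterns in our family. For large $n$ we may fix a family with this property and with (i).

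If $J_\kappa$ is good for a generic $\Phi$, then \eqref{close} and \eqref{dominate} follow from Proposition \ref{hybrid} and \eqref{whiten}. An arbitrary $\Phi$ is a limit of generic matrices, and after passing to a subsequence these all have the same set of good indices. Both inequalities pass to the limit. For \eqref{close}, this is because total variation distance is lower semicontinuous under weak convergence.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{embed}}

\subsection{The lower bounds}

Put
\[
\tau=\max\{m,\sqrt n,(nm)^{2/5}\}\ \text{ for Theorem \ref{main}(a)},\qquad
\tau=\max\{m,\sqrt n\}\ \text{ for Theorem \ref{embed}(a)}.
\]
In both cases we must prove $D\ge cn/(\tau\ell^{5/2})$. Since $D\ge1$, we may assume that $n/\tau\ge C_0\ell^{5/2}$ for a large absolute constant $C_0$. In particular $n$ is large. Set
\[
t=\lceil\tau/\ell\rceil,\qquad k=\lfloor n\ell/(tq^2)\rfloor .
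\]
Then $m\le t\ell$ and $ktq^2\le n\ell$. From $t\le2\tau/\ell$ we get $tq\le128\tau\ell\le n$ and
\begin{equation}\label{klarge}
k\ge2^{-14}\frac{n}{\tau\ell^2}\ge400 .
\end{equation}
From $t^2\ge n/\ell^2$ we get $k/t\le\ell^3/q^2\le1/2$. Thus \eqref{params} holds. Take the patterns of Proposition \ref{family}, and define the norm
\begin{equation}\label{thenorm}
\|\x\|=\max\Bigg\{\|\x\|_\infty,\ \max_{(\kappa,T)\text{ admissible}}\ \sum_{a\in T}\Big|\sum_{j=1}^q(J_\kappa^T\x)_{a,j}\Big|\Bigg\}.
\end{equation}
Let $\kappa$ be uniform in $[N]$ and independent of $\vct z_0$ and $\vct z_k$. Put $\x_0=J_\kappa\vct z_0$ and $\x_1=J_\kappa\vct z_k$.

\medskip
\emph{The vector $\x_0$ is short.} Pairs with index $\kappa$ contribute zero to \eqref{thenorm}, because all block sums of $\vct z_0$ vanish. An admissible pair with another index involves at most $6\ell$ nonzero coordinates of $\x_0$. The coordinates of $\vct z_0$ are Gaussian with variance at most one, so $\|\x_0\|_\infty\le2\sqrt\ell$ except with probability $2/n$. Hence
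\begin{equation}\label{short}
\P\big(\|\x_0\|\le12\ell^{3/2}\big)\ge0.99 .
\end{equation}

\emph{The vector $\x_1$ is long.} Let $T$ be the set used to draw $\vct z_k$. The pair $(\kappa,T)$ is admissible with probability at least $0.99$. The corresponding sum in \eqref{thenorm} consists of the absolute values of $k$ independent $N(0,(q-1)/4)$ variables. Each term has mean at least $3\ell$ and variance at most $16\ell^2$. By Chebyshev's inequality, the sum is below $k\ell$ with probability at most $4/k\le0.01$. Hence
\begin{equation}\label{long}
\P\big(\|\x_1\|\ge k\ell\big)\ge0.98 .
\end{equation}

Suppose that $(\Phi,F)$ is a sketch of dimension $m$ with $D<k/(24\sqrt\ell)$, drawn independently of these vectors. By \eqref{short} and \eqref{long},
\begin{equation}\label{gap}
\P\big(F(\Phi\x_0)<k\ell/2\big)\ge\tfrac23-0.01,\qquad
\P\big(F(\Phi\x_1)<k\ell\big)\le\tfrac13+0.02 .
\end{equation}

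For Theorem \ref{main}(a), the choice of $\tau$ gives $t^{5/2}\ge nm/\ell^{5/2}$, and so
\[
\frac{2km}{t^{3/2}}\le\frac{2nm\ell}{q^2t^{5/2}}\le\frac{2\ell^{7/2}}{q^2}\le0.01 .
\]
Averaging \eqref{close} over $\kappa$ shows that $\tv(\Phi\x_0,\Phi\x_1)\le0.03$ for every fixed $\Phi$. Conditioning on $(\Phi,F)$ now contradicts \eqref{gap}.

For Theorem \ref{embed}(a), $F$ is a norm. Anderson's inequality \cite{And} states that if $S\preceq S'$, then every symmetric convex set has at least as much mass under $N(0,S)$ as under $N(0,S')$. Condition on $(\Phi,F)$, $\kappa$ and $T$. Whenever \eqref{dominate} holds, the covariance of $\Phi\x_1$ is dominated by that of $2\Phi\x_0$. Therefore
\[
\P\big(F(\Phi\x_1)<k\ell\big)\ge\P\big(F(2\Phi\x_0)<k\ell\big)-0.02,
\]
which again contradicts \eqref{gap}.

In both cases $D\ge k/(24\sqrt\ell)$, and \eqref{klarge} gives the required bound. \qed

\subsection{The upper bounds}

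We use four classical results on an arbitrary norm in $\R^n$.
\begin{enumerate}[(F1)]
\item After a linear change of variables, $ww_*\le Cn\log n$. This is due to Figiel and Tomczak-Jaegermann \cite{FT} and Pisier; see \cite[Chapters 2 and 3]{Pisier}. We make this change of variables.
\item There is an invertible matrix $L$ with $\|\x\|\le\|L\x\|_2\le\sqrt n\|\x\|$ for all $\x$ \cite{John}.
\item If $G\in\R^{m\times n}$ is Gaussian, then with probability at least $1-2e^{-cm}$, every $\vct v\in\ker G$ satisfies $\|\vct v\|_2\le Cw_*\|\vct v\|/\sqrt m$. This is the low $M^*$ estimate. It follows from Gordon's escape theorem \cite[Section 9.4]{Ver}, applied to $\{\|\vct v\|_2=1,\ \|\vct v\|\le c\sqrt m/w_*\}$.
\item A subset of the dual unit ball that is $b$-separated in $\ell_2$ has at most $\exp(Cw^2/b^2)$ elements. This is Sudakov's inequality \cite[Section 7.4]{Ver}.
\end{enumerate}

By (F2), the matrix $\Phi=GL$ and the norm $F(\vct y)=C\|\vct y\|_2/\sqrt m$ form an embedding of distortion $\mathcal O(\sqrt n)$, for every $m\ge1$. For the remaining bounds we may therefore assume that $m$ exceeds a large constant. At the cost of changing constants, we may also use $2m\le n$ rows in place of $m$. Let $G_1,G_2\in\R^{m\times n}$ be independent Gaussian matrices. Take $\delta=1/10$, so that $\lambda$ is an absolute constant. (For $K$ vectors, take $\delta=1/(10K)$.)

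\begin{proof}[Proof of Theorem \ref{main}(b)]
The measurements are $G_1\x$ and $G_2\x$. From the first, the decoder finds a vector $\x'$ of least norm $\|\x'\|$ with $G_1\x'=G_1\x$, breaking ties by Euclidean length. Put $\vct v=\x-\x'$. Then $\|\x'\|\le\|\x\|$ and $\|\vct v\|\le2\|\x\|$. On the event in (F3), $\|\vct v\|_2\le Cw_*\|\x\|/\sqrt m$.

The decoder knows $G_2\vct v=G_2\x-G_2\x'$. It outputs $\|\x'\|+\widehat p(G_2\vct v)$, where $p=\|\cdot\|$ and $\widehat p$ is formed with $G_2$. Since $\vct v$ is independent of $G_2$, inequality \eqref{phat} applies. With probability at least $1-\delta-2e^{-cm}\ge2/3$,
\[
\|\x\|\le\|\x'\|+\widehat p(G_2\vct v)\le\Big(9+\frac{C\lambda ww_*}m\Big)\|\x\| .
\]
Now use (F1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{embed}(b)]
Put $\nu=\sqrt n\log n$ and $b=Cw/\sqrt\nu$. Let $\mathcal N$ be a maximal $b$-separated subset of the dual unit ball. By (F4), the constant in $b$ can be chosen so that $|\mathcal N|\le e^\nu$. Define $P(\x)=\max_{\vct f\in\mathcal N}|\langle\vct f,\x\rangle|$.

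Each element of the dual unit ball differs from an element of $\mathcal N$ by a vector of dual norm at most $2$ and Euclidean length at most $b$. Consequently,
\begin{equation}\label{twoparts}
\|\x\|\le P(\x)+2\K(\x,b),\qquad P(\x)\le\|\x\|,\qquad\K(\x,b)\le\|\x\| .
\end{equation}
Let $p(\vct v)=P(L^{-1}\vct v)$. By (F2), $p$ is a maximum of at most $2e^\nu$ linear forms of Euclidean length at most one, so $w(p)\le2\sqrt\nu$. With $\theta$ as in Proposition \ref{kembed} and $\widehat p$ formed with $G_2$, set
\[
\Phi\x=(G_1\x,\ G_2L\x),\qquad F(\vct y_1,\vct y_2)=6(1+\theta)\|\vct y_1\|_{G_1}+\widehat p(\vct y_2).
\]
We may choose $\mathcal N$ to contain a nonzero vector, and then $F$ is a norm. By Proposition \ref{kembed}, \eqref{phat} and \eqref{twoparts}, with probability at least $1-3\delta\ge2/3$,
\[
\|\x\|\le F(\Phi\x)\le C\Big(1+\theta+\lambda\sqrt{\nu n/m}\Big)\|\x\| .
\]
By (F1), $\theta\le C\lambda n\log (n)/\sqrt{\nu m}$. For our choice of $\nu$, both $n\log (n)/\sqrt{\nu m}$ and $\sqrt{\nu n/m}$ equal $n^{3/4}\sqrt{\log (n)/m}$.
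\end{proof}

\section{Discussion}\label{sec:disc}

The lower bounds depend on the decoder being oblivious. Suppose instead that the target norm may be chosen after seeing $K\ge2$ vectors, and that $C\log K\le m\le n$. Pick a norming functional for each vector, and use these functionals in place of $\mathcal N$ in the last proof. Then $P(\x)=\|\x\|$ on the given set, and \eqref{phat} yields distortion $\mathcal O(\sqrt{n/m}\,\log K)$ for every norm. So the rate that Krahmer and Ward obtain for $\ell_1$ does extend to all norms when the target is adapted to the data. Their target is fixed in advance, and Theorem \ref{main} shows that under this requirement the rate does not extend, even with an arbitrary decoder.

Two ranges remain open. For sketches with $n^{1/4}\ll m\ll n^{2/3}$, our lower bound exceeds $\sqrt{n/m}$ by a power of $n$ but falls short of the upper bound. The gap is widest at $m=\sqrt n$, where the exponents of $n$ are $2/5$ and $1/2$. For embeddings, the bounds of Theorem \ref{embed} separate once $m\gg\sqrt n$. In particular, we do not know whether every norm has an oblivious embedding of dimension $n/2$ with polylogarithmic distortion.

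Finally, the norm \eqref{thenorm} is not explicit, and it depends on $m$. Our argument concerns nonadaptive linear measurements. It does not give a lower bound for adaptive measurements, or for the number of bits in a nonlinear sketch.

\section{Appendix}

\subsection{Verifying the identity \eqref{det}}

After the change of variables $S_T^{-1/2}$, the measure $\gamma_T$ is standard Gaussian and $\gamma_{T\cup\{a\}}=N(0,I+E_a)$. Put
\[
A=(I+E_a)^{-1}+(I+E_{a'})^{-1}-I .
\]
Since $E_a$ and $E_{a'}$ have operator norm at most $1/2$, we have $A\succeq I/3$. Multiplying the densities and integrating gives
\[
\int L_aL_{a'}\,d\gamma_T=\big(\det(I+E_a)\,\det A\,\det(I+E_{a'})\big)^{-1/2}.
\]
Finally, $(I+E_a)A(I+E_{a'})=I-E_aE_{a'}$.

\subsection{Proof of Lemma \ref{gauss}}

Let $\Pi$ be the orthogonal projection onto $\vct v^\perp$, and let $\vct\zeta=\Pi G^TG\vct v$. This gives the decomposition in \eqref{split}. The variable $\alpha$ is chi-squared with $m$ degrees of freedom, so it lies outside $[m/2,2m]$ with probability at most $2e^{-m/16}\le\delta/2$.

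The matrix $G\Pi$ is independent of $G\vct v$. Given $G\vct v$, the vector $\vct\zeta$ therefore has the law of $\|G\vct v\|_2\,\Pi\vct g$. By Jensen's inequality, $\E\,p(\Pi\vct g)\le w(p)$. Every linear form $\vct f$ dominated by $p$ satisfies $\sqrt{2/\pi}\|\vct f\|_2=\E|\langle\vct f,\vct g\rangle|\le w(p)$, so $p\circ\Pi$ is Lipschitz with constant $\sqrt{\pi/2}\,w(p)$. Gaussian concentration now gives $\P(p(\Pi\vct g)>\lambda w(p))\le\delta/2$, which proves \eqref{split}.

On the event \eqref{split}, the triangle inequality yields
\[
\alpha p(\vct v)\le p(G^TG\vct v)+\lambda w(p)\|G\vct v\|_2\le\alpha p(\vct v)+2\lambda w(p)\sqrt{2m}\,\|\vct v\|_2 .
\]
Multiplying by $2/m$ gives \eqref{phat}. \qed

\end{document}
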